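# A short proof of a corrected error bound for functional local linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The purpose of this note is to give a short proof of the mean squared error bound stated by Baíllo and Grané (2007) for local linear regression with functional predictor and scalar response. Under its printed hypotheses the bound is false, as two examples show. We prove it under one further condition, which the original argument uses without justification: a single entry of the inverse local design matrix must remain bounded. Boundedness in probability of this entry is also necessary for the stated variance rate, except in degenerate cases (no noise, a singular design, or mass concentrated on the boundary of the smoothing window). We verify the condition for a class of distributions containing all those locally symmetric about the point of estimation, provided that the estimator is well defined and the cut-off is of smaller order than the local sample size.

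**Keywords:** Functional data, local linear regression, mean squared error, small ball probability, Fourier expansion.

**AMS Classification:** 62G08 (62G20)

## 1 Introduction

Many regression problems have a curve as their explanatory variable. The usual nonparametric model for them is

$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

where $\mathbf X=(X_1,\ldots,X_n)$ consists of independent copies of a random element $X$ of $L^2[0,1]$. The errors are centred, have common variance $\sigma_\epsilon^2<\infty$, and are independent of each other and of $\mathbf X$.

Local constant estimators of $m$ are treated in Ferraty and Vieu (2006). Baíllo and Grané (2007) proposed to fit instead an affine function of the first $J$ Fourier coefficients, using the curves within distance $h$ of the point $x$ of interest. Their theorem asserts that, for curves with $\nu$ bounded derivatives, the resulting estimator satisfies

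$$E\big((\hat m_{LL}(x)-m(x))^2\mid\mathbf X\big)=\big(O(J^{-\nu})+O_P(h^2)\big)^2+O_P\big((n\varphi_x(h))^{-1}\big), \tag{2}$$

where $\varphi_x(h)=P\{\|X-x\|<h\}$. We refer throughout to their working paper, and have not compared it with the journal version of 2009.

Their proof bounds the entries of a local design matrix by the inequalities of Bernstein and Markov, inverts the matrix by blocks, and repeats the entrywise analysis for a second matrix in the variance. However, upper bounds on a matrix do not control its inverse. In particular, the upper left entry of the inverse, called $r$ in their formula (12) and $r_n$ here, is treated as bounded without proof. Ferraty and Nagy (2019) questioned the rigour of these asymptotics and developed a longer entrywise analysis under additional moment and eigenvalue conditions. Regularized estimators were studied by Berlinet, Elamine and Mas (2011) and by Huang and Ruppert (2021).

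**The theorem cannot be proved exactly as printed, because it is false.** Its hypotheses allow the left-hand side of (2) to tend to infinity. We know of no earlier counterexample. What we prove under those same hypotheses is the bound (2) multiplied by $r_n$, together with a matching lower bound for the variance. This gives (2) whenever $r_n$ is bounded. The argument rests on two identities for the weights of the estimator. It needs no exponential inequality, no block inversion and no entrywise analysis.

The ingredients are classical. Controlling the bias through polynomial reproduction and the sum of the absolute weights is standard (see Tsybakov 2009, Section 1.6). Bounding that sum by a weighted Cauchy–Schwarz inequality comes from moving least squares approximation (see Levin 1998, Wendland 2001). For a real predictor, Gaïffas (2005, Proposition 1) gives a conditional bound close to ours, involving the dimension and the smallest eigenvalue of the design matrix. Here both are replaced by $r_n$, which matters when $J\to\infty$.

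Section 2 describes the estimator and its weights. The results are stated in Section 3, including a condition on the law of $X$ that keeps $r_n$ bounded. Section 4 gives two models where (2) fails and one where it holds. The Appendix contains the remaining proofs.

## 2 Local linear smoothing for functional data

### 2.1 The estimator

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2[0,1]$. As in the original theorem, we work with the trigonometric basis

$$\phi_1(t)=1,\qquad \phi_{2l}(t)=\sqrt2\sin(2\pi lt),\qquad \phi_{2l+1}(t)=\sqrt2\cos(2\pi lt),\qquad l\ge1 .$$

The bandwidth $h=h_n>0$ and the cut-off $J=J_n\geq1$ are nonrandom. Given a kernel $K$, put

$$\mathbf c_i=\big(\langle X_i-x,\phi_j\rangle\big)_{j=1}^J,\qquad \Delta_i=\frac{K(\|X_i-x\|/h)}{E\,K(\|X-x\|/h)},\qquad \bar\Delta=\frac1n\sum_{i=1}^n\Delta_i .$$

The estimator $\hat m_{LL}(x)$ is the value of $a$ at the minimum of $\sum_i\Delta_i(Y_i-a-\mathbf b'\mathbf c_i)^2$ over $a\in\mathbb R$ and $\mathbf b\in\mathbb R^J$.

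Let $\mathbf C$ be the matrix with rows $(1,\mathbf c_i')$, let $\boldsymbol\Delta=\operatorname{diag}(\Delta_1,\ldots,\Delta_n)$ and $\mathbf A=\mathbf C'\boldsymbol\Delta\mathbf C$, and let $\mathbf e_1=(1,0,\ldots,0)'$. When $\mathbf A$ is nonsingular,

$$\hat m_{LL}(x)=\sum_{i=1}^n w_iY_i,\qquad \mathbf w=\boldsymbol\Delta\mathbf C\mathbf A^{-1}\mathbf e_1 ,$$

and we define

$$r_n=\mathbf e_1'(n^{-1}\mathbf A)^{-1}\mathbf e_1 .$$

Baíllo and Grané assume nonsingularity throughout. If it fails, we set $r_n=\infty$ and $\hat m_{LL}(x)=0$.

### 2.2 Two identities for the weights

Suppose that $r_n<\infty$. Since $\mathbf C'\mathbf w=\mathbf A\mathbf A^{-1}\mathbf e_1=\mathbf e_1$, we have

$$\sum_i w_i=1,\qquad \sum_i w_i\mathbf c_i=\mathbf 0 . \tag{3}$$

Also, $w_i=0$ whenever $\Delta_i=0$, and

$$\sum_{i:\,\Delta_i>0}\frac{w_i^2}{\Delta_i}=\mathbf e_1'\mathbf A^{-1}\mathbf C'\boldsymbol\Delta\mathbf C\,\mathbf A^{-1}\mathbf e_1=\frac{r_n}{n}. \tag{4}$$

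This is all the linear algebra that the theorem requires. To study $r_n$ itself we shall also use the formula

$$\frac1{r_n}=\min_{\mathbf b\in\mathbb R^J}\ \frac1n\sum_{i=1}^n\Delta_i(1-\mathbf b'\mathbf c_i)^2 . \tag{5}$$

To check it, take $\mathbf v=(1,-\mathbf b')'$. The Cauchy–Schwarz inequality gives $1=(\mathbf v'\mathbf e_1)^2\le(\mathbf v'\mathbf A\mathbf v)(\mathbf e_1'\mathbf A^{-1}\mathbf e_1)$, with equality when $\mathbf v$ is proportional to $\mathbf A^{-1}\mathbf e_1$.

Formula (5) is the familiar extremal property of a Christoffel function. It shows that $r_n$ is large when the local coefficient vectors lie close to a hyperplane that misses the origin, so that estimating $m(x)$ requires extrapolation.

## 3 Asymptotic behaviour

We keep the four hypotheses of Baíllo and Grané. The first two concern the kernel and the mass of $X$ near $x$.

**(A1)** $\int K=1$ and $c_I1_{[0,1]}\le K\le C_I1_{[0,1]}$ for some positive finite constants $c_I$ and $C_I$.

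**(A2)** $\varphi_x(\varepsilon)>0$ for every $\varepsilon>0$.

The other two concern the smoothness of the curves. In them $\nu\ge1$ is an integer, and no periodicity is assumed.

**(A3)** Almost surely, $X$ is $\nu$ times differentiable on $[0,1]$ and $|X^{(\nu)}|$ is bounded by a nonrandom constant.

**(A4)** The curve $x$ is $\nu$ times differentiable on $[0,1]$ and $x^{(\nu)}$ is bounded.

Write

$$\kappa=C_I/c_I,\qquad p=P\{\|X-x\|\le h\}\ge\varphi_x(h),\qquad \mathcal N=\{i:\|X_i-x\|\le h\},\qquad N=|\mathcal N|.$$

By (A1),

$$\frac1{\kappa p}\le\Delta_i\le\frac\kappa p\quad\text{for } i\in\mathcal N,\qquad \Delta_i=0\quad\text{for } i\notin\mathcal N. \tag{6}$$

The left-hand side of (2) equals $B_n^2+V_n$, where

$$B_n=E(\hat m_{LL}(x)\mid\mathbf X)-m(x),\qquad V_n=\operatorname{Var}(\hat m_{LL}(x)\mid\mathbf X).$$

**Theorem:** *Suppose that (A1)–(A4) hold, that $h\to0$ and $n\varphi_x(h)\to\infty$, and that $m$ is Fréchet differentiable near $x$ and twice differentiable at $x$.*

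*(i) We have $\bar\Delta\to1$ in probability. There is a constant $C_0$, not depending on $n$, $h$ or $J$, such that for all large $n$, almost surely on $\{r_n<\infty\}$,*

$$|B_n|\le C_0\,(r_n\bar\Delta)^{1/2}\,(J^{-\nu}+h^2),\qquad \frac{\sigma_\epsilon^2\,r_n}{\kappa\,np}\le V_n\le\frac{\kappa\,\sigma_\epsilon^2\,r_n}{np}. \tag{7}$$

*(ii) If $P\{r_n\le R\}\to1$ for some constant $R$, then (2) holds. If only $r_n=O_P(1)$, then (2) holds with $O_P(J^{-\nu})$ in place of $O(J^{-\nu})$.*

*(iii) Conversely, let $\sigma_\epsilon>0$, $P\{r_n<\infty\}\to1$ and $p=O(\varphi_x(h))$. Then $V_n=O_P((n\varphi_x(h))^{-1})$ implies $r_n=O_P(1)$.*

Note that $p=\varphi_x(h)$ for all but countably many values of $h$. Thus, under the mild provisos in (iii), any set of assumptions that yields the variance rate in (2) must imply $r_n=O_P(1)$.

We next derive the boundedness of $r_n$ from a condition on the law of $X$. It is an affine version of the small-ball condition of Koltchinskii and Mendelson (2015).

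**(A5)** There is $\eta>0$ such that, for all large $n$ and every $b$ in the span of $\phi_1,\ldots,\phi_J$,

$$P\big\{|1-\langle b,X-x\rangle|\ge\eta\ \big|\ \|X-x\|\le h\big\}\ge\eta .$$

If the conditional law of $X-x$ given $\|X-x\|\le h$ is symmetric, then $\langle b,X-x\rangle\le0$ with conditional probability at least $1/2$. In that case (A5) holds with $\eta=1/2$, whatever the value of $J$.

**Proposition:** *Suppose that (A1), (A2) and (A5) hold, that $J=o(n\varphi_x(h))$, and that $\mathbf A$ is nonsingular with probability tending to one. Then $P\{r_n\le32\kappa/\eta^4\}\to1$. If the hypotheses of the theorem also hold, so does (2).*

Some restriction on $J$ is unavoidable, since $\mathbf A$ is singular when $J\ge N$. The rate announced by Baíllo and Grané for processes of fractal order $\tau$ now takes the following form, where $\asymp$ denotes equality of order.

**Corollary:** *Suppose that the hypotheses of the theorem and (A5) hold, and that $\mathbf A$ is nonsingular with probability tending to one. If $\varphi_x(\varepsilon)\asymp\varepsilon^\tau$ as $\varepsilon\to0$, $h\asymp n^{-1/(4+\tau)}$ and $J\asymp h^{-2/\nu}$, then*

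$$E\big((\hat m_{LL}(x)-m(x))^2\mid\mathbf X\big)=O_P\big(n^{-4/(4+\tau)}\big).$$

Indeed, $n\varphi_x(h)\asymp h^{-4}$ and $J=O(h^{-2})$, so the proposition applies and the right-hand side of (2) is $O_P(h^4)$.

## 4 Examples

### 4.1 Models where the printed bound fails

Take $x=0$, $\sigma_\epsilon>0$, any $\nu\geq1$, any kernel satisfying (A1) and any smooth $m$, for instance $m=0$. Let

$$X=\sum_{j\ge1}U^j\phi_j,$$

where $U$ has a positive density on $(0,1/2]$. Then $|X^{(\nu)}|\le\sqrt2\sum_j2^{-j}(\pi j)^\nu$ and $\|X\|^2=U^2/(1-U^2)$. Hence (A2)–(A4) hold, and

$$p=\varphi_x(h)=P\{U\le\delta\},\qquad\text{where }\delta=h/\sqrt{1+h^2}.$$

The rows of $\mathbf C$ are the Vandermonde rows $(1,U_i,\ldots,U_i^J)$, so $\mathbf A$ is almost surely nonsingular on $\{N>J\}$. In both models below, $h\to0$, $np\to\infty$ and $J=o(np)$. Since $N$ is binomial with mean $np$, we get $P\{N>J\}\to1$. The estimator is therefore well defined with probability tending to one, and all the hypotheses of the original theorem are met.

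Let $q$ be a polynomial of degree at most $J$ with $q(0)=1$. Then $q(U_i)=1-\mathbf b'\mathbf c_i$ for a fixed $\mathbf b$. Taking expectations in (5), with $1/\infty=0$, and using (6), we obtain

$$E(1/r_n)\le\kappa\,E\big(q(U)^2\mid U\le\delta\big). \tag{8}$$

**Model 1 (The rate fails):** Let $U$ be uniform on $(0,1/2]$, so that $X$ has fractal order $1$. Take $h=n^{-1/5}$ and $J=\lceil h^{-2/\nu}\rceil$. Then $np\sim2n^{4/5}$, and (2) would give a mean squared error $O_P(n^{-4/5})$.

With $q(u)=(1-u/\delta)^J$, inequality (8) reads $E(1/r_n)\le\kappa/(2J+1)$. Hence $r_n\to\infty$ in probability. The lower bound in (7) yields

$$n^{4/5}\,V_n\to\infty\quad\text{in probability.}$$

This contradicts both the original theorem and its corollary.

**Model 2 (The error diverges):** Let $U=1/(2+Z)$ with $Z$ standard exponential, so that $p=e^{2-1/\delta}$. For $n\ge2$, choose $h$ so that $n\delta e^{2-1/\delta}=1$. Then $\delta\to0$ and $np=1/\delta\to\infty$. Let $J\ge1$ be any sequence with $J=o(1/\delta)$, bounded or not.

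By lack of memory, the law of $U$ given $U\le\delta$ is that of $\delta/(1+\delta Z)$. With $q(u)=1-u/\delta$, inequality (8) gives

$$E(1/r_n)\le\kappa\,E\Big[\Big(\frac{\delta Z}{1+\delta Z}\Big)^2\Big]\le2\kappa\delta^2 .$$

Thus $E(np/r_n)\le2\kappa\delta\to0$, and (7) shows that $V_n\to\infty$ in probability. In particular, the original statement cannot be repaired by making $J$ grow slowly.

### 4.2 A model where the bound holds

**Model 3 (Independent coefficients):** Let $X=\sum_ja_j\xi_j\phi_j$, where $a_j>0$, $\sum_ja_jj^\nu<\infty$, and the $\xi_j$ are independent and uniform on $[-1,1]$. Let $x=\sum_{j\le d}a_j\theta_j\phi_j$, with $d$ finite and all $|\theta_j|<1$. Such points form a dense subset of the support of $X$, and (A2)–(A4) hold at each of them.

For small $h$, the event $\|X-x\|\le h$ implies that $|\xi_j-\theta_j|\le1-|\theta_j|$ for all $j\le d$. Given the latter event, the coefficients of $X-x$ are independent and symmetric. Hence $X-x$ is also symmetric given $\|X-x\|\le h$, and (A5) holds. Since $\mathbf c_i$ has a density, $\mathbf A$ is almost surely nonsingular on $\{N>J\}$.

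For $K$ and $m$ as in the theorem, (2) therefore holds whenever $h\to0$ and $J=o(n\varphi_x(h))$.

## Appendix

We begin with two standard inequalities. The first is needed only for nonperiodic curves, and the second only for the proposition.

**Interpolation inequality** (see Adams and Fournier 2003, Chapter 5): *For each integer $\nu\ge1$ there is a constant $C_\nu$ such that every $g$ in the Sobolev space $W^{\nu,2}(0,1)$ satisfies*

$$\|g'\|^\nu\le C_\nu\|g\|^{\nu-1}\big(\|g\|+\|g^{(\nu)}\|\big).$$

**Hoeffding's inequality** (Hoeffding 1963): *If $T$ is binomial with $k$ trials and success probability at least $\eta$, then $P\{T\le\eta k/2\}\le e^{-\eta^2k/2}$.*

The next lemma takes the place of the Fourier truncation bound quoted in the original proof. That bound requires periodicity: the remainder of the function $t\mapsto t$ has norm of order $J^{-1/2}$. For periodic functions the lemma is immediate, since Parseval's identity gives $\|g\|\le(\pi J)^{-\nu}\|g^{(\nu)}\|$. In general we recover the endpoint jump from Fourier coefficients, an idea familiar from Eckhoff (1995).

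**Lemma:** *If $g$ has a bounded $\nu$-th derivative on $[0,1]$ and is orthogonal to $\phi_1,\ldots,\phi_J$, then*

$$\|g\|\le C_\nu J^{-\nu}\big(\|g\|+\|g^{(\nu)}\|\big).$$

**Proof of the lemma:** Put $k=\lfloor(J-1)/2\rfloor$, $\alpha=g(1)-g(0)$ and $\hat f(l)=\int_0^1f(t)e^{-2\pi\mathrm ilt}dt$. Integration by parts gives

$$\widehat{g'}(l)=\alpha+2\pi\mathrm il\,\hat g(l).$$

Since $\hat g(l)=0$ for $|l|\le k$, Bessel's inequality yields $(2k+1)\alpha^2\le\|g'\|^2$. Using $\sum_{l>k}l^{-2}\le2/(2k+1)$ and $J\le2k+2$, we get

$$\|g\|=\Bigg(\sum_{|l|>k}\frac{|\widehat{g'}(l)-\alpha|^2}{4\pi^2l^2}\Bigg)^{1/2}\le\frac{\|g'\|}{2\pi(k+1)}+\frac{|\alpha|}{\pi\sqrt{2k+1}}\le\frac{3\|g'\|}{\pi J}\le\frac{\|g'\|}{J}.$$

Raise this to the power $\nu$, apply the interpolation inequality and, if $g\neq0$, divide by $\|g\|^{\nu-1}$. □

**Proof of the theorem:** By (6), $\operatorname{Var}(\bar\Delta)\le E(\Delta_1^2)/n\le\kappa/(np)\to0$. As $E\bar\Delta=1$, Chebyshev's inequality gives $\bar\Delta\to1$ in probability. To prove (7), assume that $r_n<\infty$.

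*Variance.* By (1), $V_n=\sigma_\epsilon^2\sum_iw_i^2$. Both bounds on $V_n$ follow at once from (4) and (6).

*Bias.* By the Cauchy–Schwarz inequality and (4),

$$W:=\sum_{i\in\mathcal N}|w_i|\le\Big(\sum_{i\in\mathcal N}\frac{w_i^2}{\Delta_i}\Big)^{1/2}\Big(\sum_{i\in\mathcal N}\Delta_i\Big)^{1/2}=(r_n\bar\Delta)^{1/2}.$$

Let $m'_z\in L^2[0,1]$ be the gradient of $m$ at $z$. Since it is differentiable at $x$, there are constants $L$ and $h_0\in(0,1]$ such that $\|m'_z-m'_x\|\le L\|z-x\|$ whenever $\|z-x\|\le h_0$. For $h\le h_0$ and $i\in\mathcal N$, the mean value theorem gives

$$m(X_i)=m(x)+\langle m'_x,X_i-x\rangle+\rho_i,\qquad|\rho_i|\le Lh^2 .$$

Multiply by $w_i$ and sum. By the first part of (3),

$$B_n=\langle m'_x,g\rangle+\sum_{i\in\mathcal N}w_i\rho_i,\qquad\text{where } g=\sum_{i\in\mathcal N}w_i(X_i-x).$$

By the second part of (3), $g$ is orthogonal to $\phi_1,\ldots,\phi_J$. Moreover $\|g\|+\|g^{(\nu)}\|\le(1+M)W$, where $M$ is the bound on $|X^{(\nu)}-x^{(\nu)}|$ provided by (A3) and (A4). The lemma now yields

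$$|B_n|\le\big(C_\nu(1+M)\|m'_x\|\,J^{-\nu}+Lh^2\big)\,W,$$

which proves (i).

If $P\{r_n\le R\}\to1$, then with probability tending to one

$$|B_n|\le C_0\sqrt{2R}\,(J^{-\nu}+h^2),\qquad V_n\le\frac{\kappa\sigma_\epsilon^2R}{n\varphi_x(h)},$$

and (2) follows. If $r_n=O_P(1)$, the same bounds hold with $O_P(1)$ factors in place of the constants. This proves (ii).

Finally, on $\{r_n<\infty\}$ the lower bound in (7) reads $r_n\le\kappa\sigma_\epsilon^{-2}\,np\,V_n$, which gives (iii). □

**Proof of the proposition:** We bound $F(\mathbf b)=\sum_{i\in\mathcal N}|1-\mathbf b'\mathbf c_i|$ from below. The argument combines the interpolation property of least absolute deviation fits with the sample compression bound of Littlestone and Warmuth (1986).

For $S\subset\mathcal N$ with $|S|=J$, let $\mathbf b_S$ solve the equations $\mathbf b'\mathbf c_i=1$, $i\in S$, if these $\mathbf c_i$ are linearly independent. Otherwise put $\mathbf b_S=\mathbf 0$.

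*Step 1: if $\mathbf A$ is nonsingular, some $\mathbf b_S$ minimizes $F$.* In this case the $\mathbf c_i$, $i\in\mathcal N$, span $\mathbb R^J$, so $F$ attains its minimum. Choose a minimizer $\mathbf b$ with as many zero residuals $1-\mathbf b'\mathbf c_i$ as possible. It suffices to show that the corresponding $\mathbf c_i$ span $\mathbb R^J$.

If they do not, take $\mathbf v\ne\mathbf 0$ orthogonal to them. Some other $i\in\mathcal N$ has $\mathbf v'\mathbf c_i\ne0$, so a further residual vanishes at some point $\mathbf b+t\mathbf v$. Let $t_0\neq0$ be such a $t$ of least absolute value. On $[-|t_0|,|t_0|]$ the function $t\mapsto F(\mathbf b+t\mathbf v)$ is affine and minimal at $0$, hence constant. Then $\mathbf b+t_0\mathbf v$ is a minimizer with more zero residuals, a contradiction.

*Step 2: all the values $F(\mathbf b_S)$ are large.* Since $1\le J=o(np)$, Chebyshev's inequality gives $P\{N\ge np/2\}\to1$. Condition on a value of $\mathcal N$ with $N\ge np/2$, and take $n$ so large that $J\le np/4$. The $X_i$, $i\in\mathcal N$, are then independent, with the conditional law appearing in (A5).

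Given also the $X_i$ with $i\in S$, the number of $i\in\mathcal N\setminus S$ with $|1-\mathbf b_S'\mathbf c_i|\ge\eta$ is binomial. It has $N-J\ge N/2$ trials and success probability at least $\eta$. Hoeffding's inequality and a union bound give

$$P\Big\{\min_SF(\mathbf b_S)<\frac{\eta^2N}4\ \Big|\ \mathcal N\Big\}\le\binom NJe^{-\eta^2N/4}\le\exp\Big\{-N\Big(\frac{\eta^2}4-\frac JN\log\frac{eN}J\Big)\Big\}.$$

This tends to zero uniformly over $N\ge np/2$.

*Step 3: conclusion.* With probability tending to one, $\mathbf A$ is nonsingular, $N\ge np/2$ and $\min F\ge\eta^2N/4$. On this event (5), (6) and the Cauchy–Schwarz inequality give

$$\frac1{r_n}\ge\frac{(\min F)^2}{\kappa\,np\,N}\ge\frac{\eta^4N}{16\,\kappa\,np}\ge\frac{\eta^4}{32\,\kappa}.$$

The last assertion of the proposition follows from part (ii) of the theorem. □
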